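# The Sample Complexity of Convex Pareto Set Learning with Smooth Tchebycheff Scalarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto set learning builds one model that returns a solution for every trade-off preference, and smooth Tchebycheff (STCH) scalarization is a popular objective for training it. However, the guarantees of STCH are stated for exact objectives, whereas a learner only has data. In this work, we determine how much data is needed for $m$ convex, bounded and Lipschitz losses on the $d$-dimensional Euclidean unit ball, when each sample reveals all $m$ losses. One preference can be solved to normalized error $\epsilon$ from $\tilde O(\epsilon^{-2})$ samples. We prove that a model accurate at all preferences needs $\Omega(\min\{\sqrt m,\sqrt d,1/\epsilon\}\,\epsilon^{-2})$ samples, for every learner and every smoothing parameter $\mu$. A computationally inefficient learner matches this bound up to one logarithmic factor, so the exponent of $1/\epsilon$ rises from 2 to 3 when $m$ and $d$ are large. We also characterize, up to logarithms, exact minimization of the empirical STCH function. It pays an additional $d/\epsilon+d/\max\{\mu,\epsilon\}^2$ samples.

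## 1 Introduction

In many multi-objective applications, the user wants to inspect the available trade-offs before choosing one (Miettinen, 1999). Pareto set learning supports this with a single model that maps each preference to a solution (Navon et al., 2021). Since the preference is chosen after training, the model should be reliable at all preferences at once.

Lin et al. (2024) proposed STCH scalarization as a training objective for such models. For convex objectives, they show that smoothing reduces the iteration count for one preference from $O(\epsilon^{-2})$ to $O(\epsilon^{-1})$, and that varying the preference recovers a convex Pareto front for every $\mu$. Their analysis assumes exact objectives. They leave the stochastic setting and the generalization of STCH open (their Appendices B.5 and E.3).

Two standard arguments give a guarantee for all preferences from a finite sample. Uniform convergence over the decision space costs $\tilde O(d/\epsilon^2)$ samples, and a union bound over a grid of preferences costs $\tilde O(m/\epsilon^2)$. Neither says whether the whole Pareto set is really harder to learn than one of its points. We show that it is, and that both arguments are loose.

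**Table 1.** Sample complexity under Assumption 2.1, up to logarithms, with $k=\min\{m,d,\epsilon^{-2}\}$.

| Task | Earlier lower bound | Earlier upper bound | This work (tight) |
|---|---|---|---|
| One preference, best learner | $\epsilon^{-2}$ | $\epsilon^{-2}$ | – |
| All preferences, best learner | $\epsilon^{-2}$ | $\min\{m,d\}\,\epsilon^{-2}$ | $\sqrt k\,\epsilon^{-2}$ |
| All preferences, empirical STCH | $\epsilon^{-2}+d/\epsilon$ | $d\,\epsilon^{-2}$ | $\sqrt k\,\epsilon^{-2}+d/\epsilon+d/\max\{\mu,\epsilon\}^2$ |

Our contributions, all for convex, bounded and Lipschitz losses, are as follows.

- We prove that learning all preferences needs $\Omega(\sqrt k/\epsilon^2)$ samples. The bound covers linear scalarization, Tchebycheff scalarization and STCH with any $\mu$, even with smooth losses and a known ideal point.
- We match it up to one logarithmic factor, using a new concentration bound near the Pareto front.
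- We construct an example with three active objectives in which every empirical STCH minimizer overfits. With a matching upper bound, this shows that smoothing lowers the dimension-dependent cost from $d/\epsilon^2$ to $d/\epsilon$ as $\mu$ grows from $\epsilon$ to $\sqrt\epsilon$.

## 2 Preliminaries and Related Work for Stochastic Pareto Set Learning

Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$. We consider
$$\min_{x\in\mathcal X}\ f(x)=(f_1(x),\dots,f_m(x)),\qquad f_i(x)=\mathbb E_\xi\,\ell_i(x;\xi).$$

**Assumption 2.1.** *Each $\ell_i(\cdot;\xi)$ is convex and differentiable, with $0\le\ell_i\le1$ and $\|\nabla\ell_i\|\le1$ on $\mathcal X$.*

To avoid measurability questions, $\xi$ has finite support of arbitrary size. A learner receives $N$ independent samples and sees the $m$ loss functions of each in full. It may be randomized and has unlimited computation. A hat denotes a sample average, as in $\hat f_i$. Throughout, $m\ge2$, $0<\epsilon\le1/2$, and
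$$k=\min\{m,\ d,\ \epsilon^{-2}\}.$$
The letters $c,C$ denote positive universal constants, and tildes hide powers of $\log(md/\epsilon)$.

**Scalarization Approaches.** Let $\Delta$ be the probability simplex in $\mathbb R^m$. For $w\in\Delta$, a subscript $w$ denotes the weighted sum over objectives. Linear scalarization (LS) minimizes $f_w=\sum_iw_if_i$, with error
$$\operatorname{gap}_w(x)=f_w(x)-\min_{\mathcal X}f_w .$$
For $\lambda\in\Delta$ and a reference point $z\in\mathbb R^m$, the STCH and Tchebycheff (TCH) scalarizations are
$$g_\mu(x|\lambda)=\mu\log\sum_{i=1}^m e^{\lambda_i(f_i(x)-z_i)/\mu}\quad(\mu>0),\qquad g_0(x|\lambda)=\max_i\lambda_i(f_i(x)-z_i).$$
We measure their error by
$$\operatorname{err}_\mu(x|\lambda)=\frac{g_\mu(x|\lambda)-\min_{\mathcal X}g_\mu(\cdot|\lambda)}{\|\lambda\|_\infty}.$$
The denominator expresses the error in the units of the objectives. Without it, every point would be $1/m$-optimal for the uniform preference. Our lower bounds use $z=0$, and our upper bounds hold for all $z$.

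**Definition 2.2 (Accurate Pareto Set Model).** *A map $h:\Delta\to\mathcal X$ is $\epsilon$-accurate for $g_\mu$ if $\operatorname{err}_\mu(h(\lambda)|\lambda)\le\epsilon$ for all $\lambda\in\Delta$. It is $\epsilon$-accurate for LS if $\operatorname{gap}_\lambda(h(\lambda))\le\epsilon$ for all $\lambda\in\Delta$.*

This is the approximate form of the Pareto set model in Section 3.4 of Lin et al. (2024).

**Learning One Preference.** For fixed $\lambda$, minimizing $g_\mu$ is a stochastic saddle-point problem on $\mathcal X\times\Delta$. Stochastic mirror descent solves it with $O(\epsilon^{-2}\log m)$ samples (Nemirovski et al., 2009). For $\mu>0$, the known entropy term is carried as a regularizer (Xiao, 2010).

**Generalization in Multi-Objective Learning.** Cortes et al. (2020) and Súkeník & Lampert (2022) give guarantees that hold for many scalarizations at once. The latter show that, given uniform convergence of each objective, extra scalarizations add nothing to the bound. Wegel et al. (2025a,b) study the statistical cost of Pareto sets in regularized and semi-supervised models, and Chen et al. (2023) analyze the stability of a stochastic multi-gradient method. We know of no earlier polynomial separation between one preference and all preferences under Assumption 2.1.

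**Stochastic Convex Optimization.** A single convex objective can be learned without uniform convergence (Shalev-Shwartz et al., 2009). Feldman (2016) showed that uniform convergence needs $\Omega(d/\epsilon^2)$ samples and that the worst empirical minimizer needs $\Omega(d/\epsilon)$. Carmon et al. (2024) matched the latter with $\tilde O(d/\epsilon+\epsilon^{-2})$. These two works are the closest to ours in technique. Our examples use Feldman's functions on disjoint spherical caps. Our upper bounds start from the observation of Carmon et al. that a convex loss minus its tangent is nonnegative, and so concentrates well when its mean is small.

## 3 Sample Complexity of Pareto Set Learning

### 3.1 A Lower Bound for Every Learner

**Theorem 3.1 (Cost of Learning All Preferences).** *Let $m\ge4$, $d\ge2$ and $\epsilon\le2^{-11}$. Fix LS, or $g_\mu$ with any $\mu\ge0$ and $z=0$. For every learner using*
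$$N\le c\,\sqrt k/\epsilon^2$$
*samples, there is a problem satisfying Assumption 2.1 on which its model is $\epsilon$-accurate with probability at most $\exp(-e^{ck}/4)<0.8$. The losses are $4$-smooth, and $\min_{\mathcal X}f_i=0$ for all $i$.*

*Proof sketch.* Averaging about $k$ orthogonal linear objectives gives a slope of order $1/\sqrt k$ toward any one of $e^{\Omega(k)}$ disjoint caps. Each cap carries a random penalty whose mean cancels this slope up to $\pm\Theta(\epsilon)$. An accurate model reveals the sign on every cap. The penalties have variance of order $1/\sqrt k$, so recovering all signs takes about $k\cdot k^{-1/2}/\epsilon^2$ samples. The full proof is in Appendix A.2. ∎

In particular, if $m,d\ge\epsilon^{-2}$, no smoothing parameter, architecture or training method reduces the worst-case cost below order $\epsilon^{-3}$.

### 3.2 Concentration Near the Pareto Front

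Penalties of constant variance would seem to give the larger bound $k/\epsilon^2$. Convexity rules this out: the weighted objectives are estimated unusually well near their own minimizers.

**Theorem 3.2 (Relative Uniform Convergence).** *Under Assumption 2.1, let $N\ge C(\sqrt k/\epsilon^2+d/\epsilon)\log(md/\epsilon)$. With probability at least $0.95$, for all $w\in\Delta$ and $x\in\mathcal X$,*
$$\sum_i w_i\,|\hat f_i(x)-f_i(x)|\le\tfrac18\operatorname{gap}_w(x)+4\epsilon .$$

*Proof sketch.* For each accuracy $s$, we find $\exp(\tilde O(s^{-2}))$ averages of tangents that certify every weighted optimum to within $O(s)$. We then chain through $s=1,\frac12,\frac14,\dots$, stopping near $1/\sqrt k$. At a nearly optimal point, consecutive averages differ by a random variable of variance $O(s)$. Scale $s$ therefore costs $\tilde O(s\cdot s^{-2}/\epsilon^2)$ samples. See Appendices A.3 and A.4. ∎

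### 3.3 A Matching Learner

The term $d/\epsilon$ disappears if the learner searches a suitable finite set instead of the whole ball.

> **Algorithm 1: Pareto Set Learning with Upper Confidence Vectors**
>
> 1. **Input:** four independent blocks of samples.
> 2. From block 1, list candidate averages of tangents at each scale.
> 3. From blocks 2 and 3, build a finite set $\mathcal Y$ containing an $O(\epsilon)$-minimizer of every $f_w$.
> 4. From block 4, compute an upper confidence vector $U(y)$ for $f(y)$ at each $y\in\mathcal Y$.
> 5. **Output:** given a preference, find the distribution $q$ on $\mathcal Y$ that minimizes the scalarization of $\sum_yq_yU(y)$, and return $\sum_yq_y\,y$.

**Theorem 3.3 (Matching Upper Bound).** *Under Assumption 2.1, Algorithm 1 uses at most*
$$C\,\frac{\sqrt k}{\epsilon^2}\log\frac m\epsilon$$
*samples. With probability at least $0.9$, its models are simultaneously $\epsilon$-accurate for LS and for $g_\mu$ with every $\mu\ge0$ and every $z$.*

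*Proof sketch.* The chaining bound makes the $w$-weighted confidence width $O(\epsilon)$ at near-minimizers of $f_w$. The minimax theorem turns this into a coordinatewise approximation of the whole front. Appendix A.5 specifies each step and gives the proof. ∎

## 4 Effect of the Smoothing Parameter on Generalization

The optimal sample complexity does not depend on $\mu$, up to one logarithm. The usual training objective behaves differently. Let $\hat g_\mu$ be $g_\mu$ with $f$ replaced by $\hat f$. An *empirical STCH model* is any selection $h(\lambda)\in\arg\min_{\mathcal X}\hat g_\mu(\cdot|\lambda)$.

**Theorem 4.1 (Generalization of Empirical STCH).** *Under Assumption 2.1, fix $\mu\ge0$ and let*
$$N\ge C\left(\frac{\sqrt k}{\epsilon^2}+\frac d\epsilon+\frac d{\max\{\mu,\epsilon\}^2}\right)\log\frac{md}\epsilon .$$
*With probability at least $0.9$, every empirical STCH model is $\epsilon$-accurate for $g_\mu$.*

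*Proof sketch.* Once the objectives are estimated to within $\mu/4$, the empirical and true softmax weights agree within a factor of two. A minimizer also minimizes the linear scalarization given by its own weights, so Theorem 3.2 applies. See Appendix A.6. ∎

The last term is necessary even for one preference and the most favorable tie-breaking.

**Theorem 4.2 (Overfitting under Weak Smoothing).** *Let $m\ge3$, $d>2^{11}$, $\mu\ge0$, $z=0$ and $\lambda=(\frac13,\frac13,\frac13,0,\dots,0)$. For every $N$ with*
$$d\le N\le\frac{c\,d}{(\epsilon+\mu\log(md/\epsilon))^2},$$
*there is a problem satisfying Assumption 2.1 on which, with probability at least $1/2$, every minimizer $\hat x$ of $\hat g_\mu(\cdot|\lambda)$ has $\operatorname{err}_\mu(\hat x|\lambda)>\epsilon$. The losses are $8$-smooth, and $\min_{\mathcal X}f_i\le\epsilon$ for all $i$.*

*Proof sketch.* Two objectives push weakly toward the cap on which the third is most underestimated. There the third objective has negligible empirical softmax weight, although its true value is the largest. See Appendix A.7. ∎

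**Corollary 4.3.** *Let $m\ge4$, $d>2^{11}$, $\epsilon\le2^{-11}$ and $z=0$. Under Assumption 2.1, the worst-case sample size from which on all empirical STCH models are $\epsilon$-accurate with probability $0.9$ is*
$$\tilde\Theta\left(\frac{\sqrt k}{\epsilon^2}+\frac d\epsilon+\frac d{\max\{\mu,\epsilon\}^2}\right).$$

The $O(1/\epsilon)$ iteration bound of Lin et al. (2024) takes $\mu=O(\epsilon)$, so that STCH approximates TCH. At that level, empirical STCH pays the full uniform convergence cost $\tilde\Theta(d/\epsilon^2)$. Its dimension-dependent term falls to the single-objective value $d/\epsilon$ only when $\mu$ reaches about $\sqrt\epsilon$.

## 5 Conclusion, Limitation, and Future Work

**Conclusion.** For convex, bounded and Lipschitz losses on the Euclidean ball, learning all preferences costs a factor $\tilde\Theta(\min\{\sqrt m,\sqrt d,1/\epsilon\})$ more data than learning one. Smoothing cannot remove this factor, but it does reduce the overfitting of the empirical minimizer.

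**Limitation and Future Work.** Theorem 3.1 concerns the worst preference. The average error under a fixed preference distribution keeps the single-preference rate. Our hard problems use examples shared across tasks, and we have not optimized constants. Algorithm 1 enumerates exponentially many candidates. It remains open whether a polynomial-time learner attains the same rate, and whether the logarithmic gap can be closed.

## A Detailed Proofs

### A.1 Standard Tools

Besides the Hoeffding, Chernoff and McDiarmid inequalities, we use the following facts. Averages are over $N$ independent copies.

**(T1) Bernstein.** If $X\in[0,B]$, then $|\hat X-\mathbb EX|\le\sqrt{2B\,\mathbb EX\,H/N}+BH/N$ with probability at least $1-2e^{-H}$.

**(T2) Talagrand's inequality** (Bousquet, 2002). If $\|Z\|\le3$ and $\mathbb EZZ^\top\preceq sI$, then $\|\hat Z-\mathbb EZ\|\le6/\sqrt N+\sqrt{2sH/N}+8H/N$ with probability at least $1-e^{-H}$.

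**(T3) Freedman (1975).** For martingale differences $|D_t|\le B$ and fixed $0<\eta\le1/B$, we have $\sum_tD_t\le\eta\sum_t\mathbb E_{t-1}D_t^2+H/\eta$ with probability at least $1-e^{-H}$.

**(T4) Online gradient descent** (Zinkevich, 2003). If $\|e_t\|\le G$, $y_1=0$ and $y_{t+1}=\Pi_{\mathcal X}(y_t-e_t/(G\sqrt T))$, then $\sum_{t\le T}\langle e_t,y_t-x\rangle\le G\sqrt T$ for all $x\in\mathcal X$.

**(T5) Testing** (Tsybakov, 2009). Under equal priors, every test between $P$ and $Q$ errs with probability at least $\frac14e^{-\mathrm{KL}(P\|Q)}$.

**(T6) Isolation** (Mulmuley et al., 1987). Give the elements of $[n]$ independent uniform weights in $[10n]$. Any fixed nonempty family of subsets has a unique heaviest member with probability at least $0.9$.

**(T7) Nets.** A subset of the unit ball of an $n$-dimensional normed space contains an $\epsilon$-net of size at most $(3/\epsilon)^n$.

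Both examples use the following version of Feldman's construction. Let
$$\phi(\rho)=\begin{cases}0,&\rho\le3/4,\\ 4(\rho-3/4)^2,&3/4\le\rho\le7/8,\\ \rho-13/16,&\rho\ge7/8.\end{cases}$$
Let $V_n$ be a maximal subset of $Q_n=\{\pm n^{-1/2}\}^n$ with pairwise inner products at most $1/8$.

**Lemma A.1.** *Every point of $Q_n$ has inner product greater than $1/8$ with some $v\in V_n$, and $|V_n|\ge e^{n/128}$. For any $V'\subseteq V_n$, the function $\sum_{v\in V'}\phi(\langle v,u\rangle)$ is convex, $1$-Lipschitz and $8$-smooth on the unit ball, with values in $[0,3/16]$.*

*Proof.* The first claim is maximality. By Hoeffding's inequality, each $v$ covers at most an $e^{-n/128}$ fraction of $Q_n$, which gives the second. Distinct $v,v'$ satisfy $\|v+v'\|\le3/2$, so at most one summand is nonzero at any point of the ball. The rest follows from $0\le\phi'\le1$, $0\le\phi''\le8$ almost everywhere, and $\phi(1)=3/16$. ∎

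### A.2 Proof of Theorem 3.1

**The Problem.** Put
$$n=\lfloor\min\{m/2,\ d,\ (2^{10}\epsilon)^{-2}\}\rfloor,\qquad p=\frac1{2\sqrt n},\qquad\delta=256\epsilon .$$
Then $n\ge2$, $n\ge2^{-21}k$ and $\delta\le p/2$. Only the first $n$ coordinates are used.

For unknown signs $\theta\in\{\pm1\}^{V_n}$, a sample consists of independent coins $\xi_v\sim\mathrm{Bernoulli}(p+\theta_v\delta)$. Give each objective a type $(j,\sigma)\in[n]\times\{\pm1\}$, using every type at least $\lfloor m/(2n)\rfloor$ times. An objective of type $(j,\sigma)$ has the loss
$$\ell(x;\xi)=\frac{1-\sigma x_j}4+\frac12\sum_{v\in V_n}\xi_v\,\phi(\langle v,x\rangle).$$
By Lemma A.1, this loss satisfies Assumption 2.1 and is $4$-smooth. It vanishes at $\sigma e_j$, since $n^{-1/2}\le3/4$.

For $v\in V_n$, let $\lambda^v$ be uniform on $\lfloor m/(2n)\rfloor$ objectives of each type $(j,\operatorname{sign}v_j)$, $j\in[n]$. Its support has size $M\ge m/4$.

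**An Accurate Solution Reveals $\theta_v$.** Write $F=f_{\lambda^v}$ and $\rho=\langle v,x\rangle$. Dropping the other caps gives
$$F(x)\ge\tfrac14+\tfrac12\chi(\rho),\qquad \chi(\rho)=-p\rho+(p+\theta_v\delta)\phi(\rho),$$
with equality on the segment $\{\rho v:0\le\rho\le1\}$. Since $\chi$ decreases on $[-1,3/4]$, the minimum of $F$ is attained on this segment.

If $\theta_v=-1$, then $\chi'\le-\delta$ everywhere. If $\theta_v=1$, then $\chi'=\delta$ on $[7/8,1]$. Guess $\theta_v=-1$ exactly when $\rho>15/16$. A wrong guess implies
$$F(x)-\min F\ge\delta/32=8\epsilon. \tag{1}$$

**Transfer to STCH and TCH.** For $\mu>0$, Jensen's inequality gives
$$g_\mu(x|\lambda^v)\ge\Psi(F(x)),\qquad\Psi(y)=\mu\log\big(m-M+Me^{y/(M\mu)}\big).$$
For $\mu=0$, the same holds with $\Psi(y)=y/M$. On the segment, all supported objectives are equal, so equality holds there. Hence $\min g_\mu=\Psi(\min F)$. For $y\ge0$ we have $\Psi'(y)\ge1/m$, and $\|\lambda^v\|_\infty=1/M$. Therefore
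$$\operatorname{err}_\mu(x|\lambda^v)\ge\tfrac14(F(x)-\min F).$$
By (1), an $\epsilon$-accurate model for any of these scalarizations determines all of $\theta$.

**Recovering All Signs.** Draw $\theta$ uniformly and reveal all coins to the learner. Bounding KL by $\chi^2$-divergence,
$$\mathrm{KL}\big(\mathrm{Ber}(p+\delta)\,\|\,\mathrm{Ber}(p-\delta)\big)\le\frac{4\delta^2}{(p-\delta)(1-p+\delta)}\le\frac{16\delta^2}p=2^{21}\sqrt n\,\epsilon^2 .$$
If $N\le2^{-29}\sqrt n/\epsilon^2$, then by (T5) the Bayes error for each sign is at least $\frac14e^{-n/256}$. The pairs consisting of $\theta_v$ and its $N$ coins are independent across $v$, so the best probability of guessing all signs is the product of the individual ones. It is at most
$$\big(1-\tfrac14e^{-n/256}\big)^{|V_n|}\le\exp\big(-\tfrac14e^{n/256}\big).$$
Some fixed $\theta$ has success probability no larger than this average. ∎

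### A.3 Certificates and Chaining

Let $J=\lceil\log_4k\rceil$, so that $k\le4^J$ and $2^J\epsilon\le2$. Let $\Lambda=\log(mN)$. In Appendices A.3–A.5 we assume
$$N\ge K\,2^J\Lambda/\epsilon^2 \tag{2}$$
for a sufficiently large universal constant $K$. In particular, $\log(3/\epsilon)\le\Lambda$. For $B\ge2$, the inequality $N\ge B\log(mN)$ follows from $N\ge CB\log(mB)$. This converts conditions such as (2) into those in the theorems.

For a tuple $\nu=(y_1,\dots,y_T)$ in $\mathcal X$ with mean $\bar\nu$, define
$$A_i^\nu(x;\xi)=\frac1T\sum_t\big[\ell_i(y_t;\xi)+\langle\nabla\ell_i(y_t;\xi),x-y_t\rangle\big],\qquad R_i^\nu=\ell_i-A_i^\nu .$$
By convexity, $A_i^\nu\in[-2,1]$ and $R_i^\nu\in[0,3]$ on $\mathcal X$. Write $a_i^\nu$ and $r_i^\nu$ for their expectations.

Following Nemirovski et al. (2010), call $\nu$ an *$s$-certificate for $w$* if $f_w(\bar\nu)\le\min_{\mathcal X}a_w^\nu+s$. Since $a_w^\nu\le f_w$, this implies
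$$\operatorname{gap}_w(\bar\nu)\le s,\qquad r_w^\nu(x)\le\operatorname{gap}_w(x)+s\quad\text{for all }x. \tag{3}$$

The next lemma combines Maurey's sampling argument (Pisier, 1981) with sample compression (Littlestone & Warmuth, 1986). Its first step bounds the distance from a mean to the convex hull of a sample, a question studied in general by Bullins et al. (2026).

**Lemma A.2 (Few Certificates Suffice).** *From $N$ samples one can construct families $\mathcal N_0,\dots,\mathcal N_J$ with $\log|\mathcal N_j|\le4^j\Lambda$ such that, with probability at least $1-1/N$, each $\mathcal N_j$ contains an $8\cdot2^{-j}$-certificate for every $w\in\Delta$.*

*Proof.* Fix $j$, and put $s=2^{-j}$ and $T=4^j$. A word of $T$ letters $(i_t,n_t)\in[m]\times[N]$ defines a trajectory
$$y_1=0,\qquad y_{t+1}=\Pi_{\mathcal X}\big(y_t-s\nabla\ell_{i_t}(y_t;\xi_{n_t})\big).$$
Let $\mathcal N_j$ contain all resulting tuples $(y_1,\dots,y_T)$. There are at most $e^{T\Lambda}$ of them.

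*Step 1: at each point $y$ reached by fewer than $T$ letters, every $\nabla f_i(y)$ is within $3s$ of the convex hull of the sampled gradients of $\ell_i$.*

Fix $i$ and the word, and condition on the samples it uses. At least $N/2$ other samples remain. Their vectors $Z=\nabla\ell_i(y;\xi)-\nabla f_i(y)$ are independent and centered, with norm at most $2$.

Scan them in order, keeping the sum $S$ of those accepted so far. Accept $Z$ if $\langle S,Z\rangle\le s\|S\|$. A centered variable bounded below by $-2$ is at most $s$ with probability at least $s/(2+s)$. So each sample is accepted with conditional probability at least $s/3$.

The sum $S_t$ after $t$ acceptances satisfies $\|S_{t+1}\|^2\le\|S_t\|^2+2s\|S_t\|+4$. By induction, $\|S_t\|\le st+2\sqrt t$, and hence $\|S_T/T\|\le3s$.

Condition (2) gives $Ns\ge KT\Lambda/4$. By Chernoff's inequality, fewer than $T$ acceptances occur with probability at most $e^{-Ns/48}\le e^{-3T\Lambda}$. There are at most $e^{T\Lambda}$ choices of $i$ and the word. The total failure probability over all $j$ is at most $1/N$.

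*Step 2: a random word gives a certificate.*

Fix a sample on which Step 1 holds, and fix $w$. Draw $i_t\sim w$, and then draw $n_t$ from the convex combination given by Step 1 for $(y_t,i_t)$. The gradient $e_t$ so obtained has a conditional mean $\bar e_t$ within $3s$ of $\nabla f_w(y_t)$. By (T4),
$$\max_{x\in\mathcal X}\frac1T\sum_t\langle\nabla f_w(y_t),y_t-x\rangle\le6s+s+\frac1T\sum_t\langle\bar e_t-e_t,y_t\rangle+\Big\|\frac1T\sum_t(\bar e_t-e_t)\Big\|.$$
The last two terms have expectations $0$ and at most $s$. So some word makes the left side at most $8s$. By convexity, the left side is at least $f_w(\bar\nu)-\min a_w^\nu$. ∎

We now chain across scales. Set $s_j=2^{-j}$ for $j<J$, and allow any $s_J\in[\epsilon/2,2^{-J}]$. Define
$$\epsilon_j=2^{(j-J)/2}\epsilon,\qquad\alpha_j=\epsilon_j/s_j .$$
Summing geometric series gives $\sum_j\epsilon_j\le4\epsilon$ and $\sum_j\alpha_j\le4$, with $\alpha_J\le2$.

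A *chain* is an element $\pi=(\nu_0,\dots,\nu_J)$ of $\mathcal N_0\times\dots\times\mathcal N_J$. Its *width* is
$$b_i^\pi(x)=\epsilon+\sum_j\alpha_j\,r_i^{\nu_j}(x),$$
and $\hat b_i^\pi$ is the same expression with sample averages. Call $\pi$ *adapted to $w$* if each $\nu_j$ is an $8s_j$-certificate for $w$. In that case, (3) gives
$$b_w^\pi(x)\le4\operatorname{gap}_w(x)+33\epsilon. \tag{4}$$

**Lemma A.3 (Chaining).** *Fix families with $\log|\mathcal N_j|\le4^j\Lambda$ and a finite set $\mathcal Y\subset\mathcal X$ with $N\ge Ks_J\log|\mathcal Y|/\epsilon^2$. With probability at least $1-6/N$ over $N$ fresh samples, the following hold for all chains $\pi$ and all $i$:*

1. *$|\hat a_i^{\nu_J}(x)-a_i^{\nu_J}(x)|\le b_i^\pi(x)/32$ for all $x\in\mathcal X$.*
2. *$|\hat f_i(y)-f_i(y)|\le b_i^\pi(y)/32$ and $|\hat b_i^\pi(y)-b_i^\pi(y)|\le b_i^\pi(y)/32$ for all $y\in\mathcal Y$.*

*Proof.* Write $A_i^{\nu_J}=\sum_jB_j$, where $B_0=A_i^{\nu_0}$ and
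$$B_j=A_i^{\nu_j}-A_i^{\nu_{j-1}}=R_i^{\nu_{j-1}}-R_i^{\nu_j}\qquad(j\ge1).$$
Each $B_j$ is affine in $x$ and bounded by $3$ in absolute value on $\mathcal X$. Thus $B_j(x)=\langle Z,(1,x)\rangle$ for a random vector with $\|Z\|\le3$. Moreover,
$$\mathbb EB_0(x)^2\le4,\qquad\mathbb EB_j(x)^2\le3\big(r_i^{\nu_{j-1}}(x)+r_i^{\nu_j}(x)\big). \tag{5}$$

Let $P=I+2^j\,\mathbb EZZ^\top$. Apply (T2) to $P^{-1/2}Z$ with $s=2^{-j}$ and $H=4^{j+1}\Lambda$. By (2), $2^j\Lambda/N\le\epsilon_j^2/K$. Since $2^j\epsilon_j\le2$, also $4^j\Lambda/N\le2\epsilon_j/K$. The deviation in (T2) is therefore $O(K^{-1/2})\epsilon_j$. By Cauchy–Schwarz, for all $x\in\mathcal X$,
$$|\hat B_j(x)-\mathbb EB_j(x)|\le O(K^{-1/2})\,\epsilon_j\sqrt{2+2^j\mathbb EB_j(x)^2}\le O(K^{-1/2})\,\epsilon_j\big(2+2^j\mathbb EB_j(x)^2\big).$$

At level $j$ there are at most $e^{3\cdot4^j\Lambda}$ choices of $(i,\nu_{j-1},\nu_j)$. So all these bounds hold except with probability $2/N$. Sum them, using (5) and $2^j\epsilon_j\le\min\{\alpha_j,3\alpha_{j-1}\}$ for $j\ge1$. This gives
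$$|\hat a_i^{\nu_J}(x)-a_i^{\nu_J}(x)|\le O(K^{-1/2})\,b_i^\pi(x). \tag{6}$$

Next take $H=\log|\mathcal Y|+4^{J+1}\Lambda$, so that $H/N\le5\epsilon\alpha_J/K\le10\epsilon/K$. Apply (T1) to $R_i^{\nu_J}(y)\in[0,3]$ and to $\sum_j\alpha_jR_i^{\nu_j}(y)\in[0,12]$. Their deviations are, respectively,
$$O(K^{-1/2})\Big(\sqrt{\epsilon\,\alpha_Jr_i^{\nu_J}(y)}+\epsilon\Big)\quad\text{and}\quad O(K^{-1/2})\Big(\sqrt{\epsilon\,b_i^\pi(y)}+\epsilon\Big).$$
Both are $O(K^{-1/2})\,b_i^\pi(y)$. There are at most $|\mathcal Y|e^{3\cdot4^J\Lambda}$ triples $(y,i,\pi)$, so the union bound costs at most $4/N$. Combine these estimates with (6) and $f_i=a_i^{\nu_J}+r_i^{\nu_J}$, and take $K$ large. ∎

### A.4 Proof of Theorem 3.2

Lemma A.2 succeeds with positive probability, so deterministic families with its properties exist. Fix them. Let $\mathcal Y$ be an $\epsilon$-net of $\mathcal X$ with $\log|\mathcal Y|\le d\Lambda$. We choose the last scale as follows.

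- If $k=d$, take $s_J=2^{-J}$. Then $s_Jd\le2^J$.
- If $k=\epsilon^{-2}$, take $s_J=2^{-J}\le\epsilon$.
- If $k=m$, take $s_J=\epsilon/2$. Replace $\mathcal N_J$ by the one-point tuples $(x_{w'})$, where $x_{w'}$ minimizes $f_{w'}$ and $w'$ ranges over an $\epsilon$-net of $\Delta$ in $\ell_1$. The log-size is at most $m\Lambda\le4^J\Lambda$. If $\|w-w'\|_1\le\epsilon$, first-order optimality gives $\langle\nabla f_w(x_{w'}),x_{w'}-x\rangle\le2\epsilon$ for all $x$. So $(x_{w'})$ is an $8s_J$-certificate for $w$.

In each case, the assumed sample size meets the conditions of Lemma A.3, and every $w$ has an adapted chain. By (4), for $y\in\mathcal Y$,
$$\sum_iw_i|\hat f_i(y)-f_i(y)|\le\tfrac18\operatorname{gap}_w(y)+\tfrac{33}{32}\epsilon .$$
Passing from the net to $\mathcal X$ adds at most $2\epsilon+\epsilon/8$. ∎

### A.5 Proof of Theorem 3.3

Use four blocks of $N$ samples each, where (2) holds with $2K$ in place of $K$. Set $s_J=2^{-J}$. Block 1 gives the families of Lemma A.2, and we condition on its success.

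**The Candidate Set.** We construct $\mathcal Y$ such that
$$\log|\mathcal Y|\le2\cdot4^J\Lambda,\qquad\min_{y\in\mathcal Y}\operatorname{gap}_w(y)\le15\epsilon\quad\text{for all }w\in\Delta. \tag{7}$$
If $k=d$, take an $\epsilon$-net of $\mathcal X$. If $k=\epsilon^{-2}$, take $\{\bar\nu:\nu\in\mathcal N_J\}$ and use (3).

If $k=m$, we use the certificates as control variates, in the spirit of Johnson & Zhang (2013). Let $W$ be an $\epsilon$-net of $\Delta$ in $\ell_1$, with $\log|W|\le4^J\Lambda$. Compute the affine functions $\hat a_i^\nu$ from block 2, and condition on part 1 of Lemma A.3. For each $w\in W$ and $\nu\in\mathcal N_J$, run (T4) through block 3 on the convex, $3$-Lipschitz functions
$$L_t(x)=R_w^\nu(x;\xi_t)+\hat a_w^\nu(x).$$
Put the average iterate of each run into $\mathcal Y$. The size bound in (7) follows.

Fix $w\in W$, a chain adapted to $w$, and the run with $\nu=\nu_J$. Let $x^*$ minimize $f_w$, let $x_t$ be the iterates, and put $\Gamma=\frac1N\sum_t\operatorname{gap}_w(x_t)$. The martingale differences
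$$D_t=r_w^\nu(x_t)-r_w^\nu(x^*)-R_w^\nu(x_t;\xi_t)+R_w^\nu(x^*;\xi_t)$$
satisfy $|D_t|\le6$. By (3),
$$\mathbb E_{t-1}D_t^2\le3\big(r_w^\nu(x_t)+r_w^\nu(x^*)\big)\le3\operatorname{gap}_w(x_t)+48\cdot2^{-J}.$$
Apply (T3) with $\eta=2^J\epsilon/24\le1/12$ and $H=2\cdot4^J\Lambda$. Except with probability $1/N$, for all $w\in W$,
$$\frac1N\sum_tD_t\le\frac\Gamma4+3\epsilon .$$

Let $E=a_w^\nu-\hat a_w^\nu$. Lemma A.3 and (4) give $|E(x)|\le\frac18\operatorname{gap}_w(x)+2\epsilon$. We also have the identity
$$\operatorname{gap}_w(x_t)=L_t(x_t)-L_t(x^*)+D_t+E(x_t)-E(x^*).$$
Averaging it and using (T4) yields
$$\Gamma\le\frac3{\sqrt N}+\Big(\frac\Gamma4+3\epsilon\Big)+\Big(\frac\Gamma8+4\epsilon\Big).$$
Hence $\Gamma\le13\epsilon$. By convexity, the average iterate has gap at most $13\epsilon$. Passing from $W$ to $\Delta$ adds at most $2\epsilon$, which proves (7).

**Upper Confidence Vectors.** On block 4, compute
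$$U_i(y)=\hat f_i(y)+\min_\pi\hat b_i^\pi(y),\qquad y\in\mathcal Y .$$
This does not require knowing which chains are adapted. Part 2 of Lemma A.3 gives $f_i(y)\le U_i(y)\le f_i(y)+2b_i^\pi(y)$ for every $\pi$. With (4) and (7),
$$\min_{y\in\mathcal Y}\langle w,U(y)\rangle\le\min_{\mathcal X}f_w+201\epsilon\quad\text{for all }w\in\Delta. \tag{8}$$

**All Scalarizations at Once.** We use the standard duality between weighted sums and convex Pareto sets (Diakonikolas & Yannakakis, 2008). For a distribution $q$ on $\mathcal Y$, write $U(q)=\sum_yq_yU(y)$. For each $x\in\mathcal X$, the minimax theorem and (8) give
$$\min_q\max_i\big(U_i(q)-f_i(x)\big)=\max_{w\in\Delta}\min_{y\in\mathcal Y}\langle w,U(y)-f(x)\rangle\le201\epsilon .$$

Let $S:\mathbb R^m\to\mathbb R$ be coordinatewise nondecreasing and $L$-Lipschitz in $\ell_\infty$. Let $\hat q$ minimize $S(U(q))$, and put $\hat x=\sum_y\hat q_y\,y$. Convexity gives $f(\hat x)\le U(\hat q)$, so
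$$S(f(\hat x))\le S(U(\hat q))\le\min_{x\in\mathcal X}S(f(x))+201L\epsilon .$$
For LS we may take $L=1$, and for TCH and STCH we may take $L=\|\lambda\|_\infty$. The total failure probability is at most $14/N\le0.1$. Running the construction with $\epsilon/201$ completes the proof. ∎

### A.6 Proof of Theorem 4.1

It suffices to prove error $20\epsilon$ and rescale. Hoeffding's inequality and (T7) give, with probability at least $0.95$,
$$\sup_{x\in\mathcal X}\|\hat f(x)-f(x)\|_\infty\le\max\{\mu,\epsilon\}/4 .$$
If $\mu\le\epsilon$, this already bounds the error by $\epsilon/2$. Suppose $\mu>\epsilon$, and assume also the event of Theorem 3.2.

Fix $\lambda$. Let $p(x)$ and $\hat p(x)$ be the softmax weights of $g_\mu$ and $\hat g_\mu$ at $x$. Their exponents differ by at most $1/4$, so the weights agree coordinatewise within a factor $e^{1/2}<2$.

Let $\hat x$ minimize $\hat g_\mu$, and define $w\in\Delta$ by $w_i\propto\hat p_i(\hat x)\lambda_i$. By first-order optimality, $\hat x$ minimizes $\hat f_w$. Applying Theorem 3.2 at $\hat x$ and at a minimizer of $f_w$ gives $\operatorname{gap}_w(\hat x)\le\frac18\operatorname{gap}_w(\hat x)+8\epsilon$. Hence $\sum_iw_i|\hat f_i(\hat x)-f_i(\hat x)|\le6\epsilon$. By convexity of log-sum-exp and $\sum_i\hat p_i\lambda_i\le\|\lambda\|_\infty$,
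$$g_\mu(\hat x|\lambda)-\hat g_\mu(\hat x|\lambda)\le\sum_ip_i(\hat x)\lambda_i\,|f_i(\hat x)-\hat f_i(\hat x)|\le12\epsilon\|\lambda\|_\infty .$$

Similarly, a minimizer $x^*$ of $g_\mu$ minimizes $f_{w^*}$ for $w_i^*\propto p_i(x^*)\lambda_i$. Theorem 3.2 gives
$$\hat g_\mu(x^*|\lambda)-g_\mu(x^*|\lambda)\le\sum_i\hat p_i(x^*)\lambda_i\,|\hat f_i(x^*)-f_i(x^*)|\le8\epsilon\|\lambda\|_\infty .$$
Add the two bounds and use $\hat g_\mu(\hat x|\lambda)\le\hat g_\mu(x^*|\lambda)$. ∎

### A.7 Proof of Theorem 4.2

Activating caps through the coordinates of a code is due to Feldman (2016). Steering a learner toward an overfitted point with a small data-dependent term appears in single-objective lower bounds (Amir et al., 2021; Burla & Livni, 2026). Here the steering and the overfitting take place in different objectives.

**The Problem.** Put $n=d-1$, write $x=(x_0,u)\in\mathbb R\times\mathbb R^n$, and let $\mathcal C=\operatorname{conv}(V_n\cup\{0\})$. Set
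$$\tau=3\mu,\quad\gamma=2^{-10}\sqrt{n/N},\quad\beta=\tfrac3{32}-\gamma,\quad\kappa=\frac1{20n^{5/2}N},\quad\eta=\frac{\kappa\epsilon}{140}.$$
Since $N\le d/\epsilon^2$, we have $\log(1/\eta)=O(\log(d/\epsilon))$. For small enough $c$, the hypothesis on $N$ therefore gives
$$\gamma\ge2\epsilon+\tau\log(m/\eta^2). \tag{9}$$

Let $\zeta=\omega/(40n^2N)$, where $\omega\in[10n]^n$ is fixed below. A sample is a uniform pair $(j,\sigma)\in[n]\times\{\pm1\}$. The losses are
$$\ell_{1,2}=\beta(1\pm x_0)+\tfrac18\operatorname{dist}(u,\mathcal C)^2+\eta\big(2-\sigma u_j-\langle\zeta,u\rangle\big),\qquad\ell_3=\sum_{v\in V_n:\ \sigma v_j<0}\phi(\langle v,u\rangle),$$
and $\ell_i=0$ for $i>3$. They satisfy Assumption 2.1 and are $8$-smooth. Evaluating at $(\pm1,0)$ shows that $\min f_i\le2\eta\le\epsilon$.

**One Cap Is Underestimated.** Let $\bar e=\frac1N\sum_t\sigma_te_{j_t}$ and $Y=\max_{v\in V_n}\sqrt n\langle\bar e,v\rangle$. For $v\in V_n$,
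$$f_3(0,v)=\tfrac3{32},\qquad\hat f_3(0,v)=\tfrac3{32}\big(1-\sqrt n\langle\bar e,v\rangle\big).$$
The variable $N\bar e_1$ has second moment $N/n\ge1$ and fourth moment at most $4(N/n)^2$. Hölder's inequality gives $\mathbb E|\bar e_1|\ge1/(2\sqrt{Nn})$.

Give each zero coordinate of $\bar e$ a random sign. By symmetry, the sign vector $\varsigma$ of $\bar e$ is then independent of the magnitudes. By Lemma A.1, we can choose $v\in V_n$, depending only on $\varsigma$, with $\langle v,\varsigma\rangle>\sqrt n/8$. Hence
$$\mathbb EY\ge\frac n8\,\mathbb E|\bar e_1|\ge\frac1{16}\sqrt{n/N}.$$
One sample changes $Y$ by at most $2/N$. By McDiarmid's inequality, $Y\ge\frac1{32}\sqrt{n/N}$ except with probability $e^{-n/2048}\le1/e$.

**Breaking Ties.** Apply (T6) to the positive supports of the vectors attaining $Y$, and average over the sample. This gives a fixed $\omega$ for which, with probability at least $0.9$, a unique one of these vectors, $\hat v$, maximizes $\langle\omega,v\rangle$. Both events hold with probability at least $0.9-1/e>1/2$, and we assume them. Then
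$$\hat f_3(0,\hat v)\le\tfrac3{32}-3\gamma\le\beta-\gamma. \tag{10}$$

The numbers $\sqrt n\langle\bar e,v\rangle$ are integer multiples of $1/N$. The numbers $\sqrt n\langle\zeta,v\rangle$ have absolute value at most $1/(4N)$, and over $v\in V_n$ they differ by integer multiples of $1/(20n^2N)$. Since $Y>0$, it follows that $\langle\bar e+\zeta,\hat v-v\rangle\ge\kappa$ for all $v\in V_n\cup\{0\}$ other than $\hat v$. Taking convex combinations,
$$\langle\bar e+\zeta,\hat v-y\rangle\ge\tfrac\kappa2\|\hat v-y\|\quad\text{for all }y\in\mathcal C. \tag{11}$$

**Every Empirical Minimizer Is Close to That Cap.** Write $\hat f_{1,2}=\beta(1\pm x_0)+P(u)$, where
$$P(u)=\tfrac18\operatorname{dist}(u,\mathcal C)^2+\eta\big(2-\langle\bar e+\zeta,u\rangle\big)\ge0 .$$
Let $\hat x=(\hat x_0,\hat u)$ be an empirical minimizer, and compare it with $(0,\hat v)$. For $\tau>0$, the AM–GM inequality and (10) give
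$$2e^{(\beta+P(\hat u))/\tau}\le2e^{(\beta+P(\hat v))/\tau}\big(1+e^{-\gamma/\tau}\big).$$
By (9), $\tau\le1$ and $P(\hat u)-P(\hat v)\le\tau e^{-\gamma/\tau}\le\eta^2$. For $\tau=0$, the same comparison gives $P(\hat u)\le P(\hat v)$.

Let $y$ be the projection of $\hat u$ onto $\mathcal C$, and put $\rho=\|\hat u-y\|$. By (11) and $\|\bar e+\zeta\|\le2$,
$$\frac{\rho^2}8-2\eta\rho+\frac{\eta\kappa}2\|y-\hat v\|\le\eta^2 .$$
Thus $\rho\le17\eta$. Since $\rho^2/8-2\eta\rho\ge-8\eta^2$, also $\|y-\hat v\|\le18\eta/\kappa$. Hence $\|\hat u-\hat v\|\le35\eta/\kappa=\epsilon/4$.

Finally,
$$3g_\mu(\hat x|\lambda)\ge f_3(\hat x)\ge\beta+\gamma-\epsilon/4,\qquad3g_\mu(0|\lambda)\le\beta+2\eta+\tau\log m .$$
By (9), $\operatorname{err}_\mu(\hat x|\lambda)\ge2\epsilon-\epsilon/4-2\eta>\epsilon$. ∎

### A.8 Proof of Corollary 4.3

Theorem 4.1 is the upper bound, and Theorem 3.1 gives the first term of the lower bound.

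The second term is Feldman's (2016) argument. Let every loss equal $\sum_{v\in V_d}\xi_v\phi(\langle v,x\rangle)$, with independent $\xi_v\sim\mathrm{Bernoulli}(6\epsilon)$, and take $\lambda$ uniform. If $N\le d/(1536\epsilon)$, the probability that every $v$ is activated at least once is at most $\exp(-e^{d/128-12\epsilon N})\le1/e$. A vector $v$ that is never activated is an empirical minimizer with error $9\epsilon/8$.

Theorem 4.2 gives the third term whenever its range of $N$ is nonempty. Otherwise $d/\max\{\mu,\epsilon\}^2=O(d\log^2(md/\epsilon))$, which the second term absorbs up to logarithms. ∎
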